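# Near-Optimal Local Unlearning for Gaussian Processes Takes Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Local unlearning asks for the fewest training points whose removal brings the variance of a Gaussian Process (GP) back near its prior value at given targets. The existing guarantee for this problem assumes that variance reduction is submodular, which can fail for standard kernels. We determine the cost of near-optimal unlearning without any assumption on the arrangement of the data. For $n$ points in a bounded domain of fixed dimension $d$, we give an algorithm that removes at most $1+\varepsilon$ times the optimal number of points and meets every variance constraint to within $\varepsilon$, in time $\exp((\log n)^{O(d)})$. It covers the RBF, Matérn, rational quadratic and powered exponential kernels, and it also gives an approximation scheme for least trimmed squares GP regression. Its main ingredient is a *screening inequality* that holds for every dataset. Conversely, under the Exponential Time Hypothesis, achieving *any* constant factor for the RBF kernel in dimension $d\ge 11$ requires time $\exp((\log n)^{\Omega(d)})$, even with one target and a constant slack in the variance.

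## 1 Introduction

Gaussian Processes (GPs) supply the uncertainty estimates that guide Bayesian Optimisation and model-based control. When the modelled function changes in one region, old observations leave the GP confident about values that are now wrong. Ziomek and Bogunovic [21] proposed to repair this by *local unlearning*: delete as few observations as possible, so that the variance at the detected anomalies nearly returns to the prior. They gave a fast greedy algorithm and analysed it under the assumption that variance reduction is submodular. However, observations can be more informative together than apart [8]. For example, two nearby values of a smooth function reveal a derivative that neither reveals alone. This leaves open whether a nearly smallest deletion set can be found efficiently for the kernels used in practice.

We show that, in fixed dimension, quasi-polynomial time is sufficient and in general necessary. On the positive side, we give a $(1+\varepsilon)$-approximation scheme for every Hölder continuous isotropic kernel that is valid in all dimensions. The difficult cases are kernels of finite smoothness. A Matérn kernel matrix can have $n^{\Omega(1)}$ eigenvalues above the noise level, so searching over a low-rank model costs $\exp(n^{\Omega(1)})$. We instead show that two overlapping halves of any dataset interact, up to a small relative error, through only polylogarithmically many numbers. On the negative side, we show that $n$ RBF observations in dimension $d$ can encode a satisfiability instance of size $(\log n)^{\Omega(d)}$. Under the Exponential Time Hypothesis (ETH), this rules out extending the guarantee of [21] to all RBF datasets by any polynomial-time algorithm.

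**Related Work:** Mateos and Giannakis [13] formulated least trimmed squares in a reproducing kernel Hilbert space (RKHS), and addressed it by exhaustive search and convex relaxation. For related GP objectives, known guarantees give convergence to a stationary point [2], or rely on conditions such as diagonal dominance [1] or restricted strong concavity with gradient dominance [20]. Moitra and Rohatgi [14] give algorithms and an ETH lower bound for data deletion in linear regression, with running times exponential in the number of features. Fefferman [9] removes outliers in $C^m$ interpolation, with constant-factor losses. To our knowledge, no approximation scheme for Matérn kernels, and no hardness of approximation for GP unlearning in fixed dimension, has appeared before.

Our algorithm uses the shifting and recursive dissection ideas of [10, 3]. It splits the GP into coarse and fine parts, as in multi-resolution approximations [12]. Screening has been studied asymptotically [18] and through sparse Cholesky factors [16]. Our inequality is uniform over all subsets of the data, and its proof follows the idea of IMS localisation [7]. Our lower bound combines the reduction of [4], low-degree extensions [5], and the polynomial behaviour of the RBF kernel at small scales [6].

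## 2 Near-optimal unlearning

Let $\mathcal D$ index $n\ge2$ points $x_i\in[-1,1]^d$, with repetitions allowed, and let $\sigma^2>0$ be the noise variance. We call a kernel *admissible* if, for a probability measure $\mu$ on $(0,\infty]$ and constants $C_0,\beta>0$,

$$k(x,x')=\int e^{-\|x-x'\|^2/(2\ell^2)}\,d\mu(\ell),\qquad 1-k(x,x')\le C_0\|x-x'\|^\beta .$$

By Schoenberg's theorem [17], the first condition describes exactly the continuous isotropic correlation functions that are valid in all dimensions. The RBF, rational quadratic, powered exponential and all Matérn kernels are admissible.

For $A\subset\mathcal D$, the posterior variance is $\sigma_A^2(u)=1-\boldsymbol k_{u,A}^T(K_A+\sigma^2I)^{-1}\boldsymbol k_{u,A}$. Here $K$ is the kernel matrix, $\boldsymbol k_u=(k(u,x_i))_{i\in\mathcal D}$, and the subscript $A$ denotes restriction.

**Definition 2.1** ([21]). *For a finite set of targets $\mathcal U\subset[-1,1]^d$ and $\eta\in(0,1)$, let*

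$$\mathrm{OPT}(\eta)=\min\big\{|\mathcal S| : \mathcal S\subset\mathcal D,\ \ \sigma^2_{\mathcal D\setminus\mathcal S}(u)\ge1-\eta\ \text{ for all }u\in\mathcal U\big\}.$$

We work with one range of lengthscales at a time. Let $k^r$ be the part of the mixture with $\ell\le r$, and let $K^r$ be its kernel matrix, so that $K^\infty=K$. For labels $y\in\mathbb R^{\mathcal D}$, define the *energy*

$$E_r(y;A)=y_A^T(K^r_A+\sigma^2I)^{-1}y_A,\qquad E_r(y;\emptyset)=0 .$$

The constraint at a target $u$ then reads $E_\infty(\boldsymbol k_u;\mathcal D\setminus\mathcal S)\le\eta$.

Two inequalities drive the algorithm. Fix $\delta\in(0,1]$ and put $p=\log\frac{16n}{\delta\min\{1,\sigma^2\}}$. Having chosen a coordinate, write $A_{<t}$ and $A_{\ge t}$ for the points of $A$ whose coordinate is below $t$ and at least $t$, respectively.

**Lemma 2.2** (Screening). *If $b\ge240\,pr/\delta$, then for all $y$, $A$ and $t$,*

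$$\frac{E_r(y;A_{<t})+E_r(y;A_{\ge t+b})}{1+\delta}\le E_r(y;A)\le(1+\delta)\big[E_r(y;A_{<t+b})+E_r(y;A_{\ge t})\big].\tag{1}$$

**Lemma 2.3** (Coarse scales). *Let $r\le r'\le\infty$, and let $X\subset\mathcal D$ lie in a box with sides at most $Br$. Put $q=(2\lceil4dB^2+p\rceil)^d$. Let $V\in\mathbb R^{X\times q}$ be such that $VV^T$ is the truncation of $K^{r'}_X-K^r_X$ to its $q$ largest eigenvalues. Then for all $y$ and all $A\subset X$,*

$$E_{r'}(y;A)\le\min_{\theta\in\mathbb R^q}\big\{\|\theta\|^2+E_r(y-V\theta;A)\big\}\le(1+\delta)E_{r'}(y;A).\tag{2}$$

Both are derived in Appendix A. Neither $b$ nor $V$ depends on $A$, which matters because we do not know which points will be kept.

Algorithm 1 handles $m$ label vectors at once. It guesses their coarse components $\theta$, cuts the data into two slightly overlapping parts, and solves the parts independently. A point is deleted if either part deletes it. Some cut has an overlap containing little of the optimal deletion set and little of each energy, so the double counting is small. The depth $L$, the number of cuts $P$, the scales $r_l$, the finite grid $\Theta\subset\mathbb R^q$ and the tolerance $\zeta$ are set in Appendix B.

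---

**Algorithm 1** $\mathrm{Trim}(l,Q,X,y^1,\dots,y^m)$

---

**Require:** depth $l$, box $Q$, points $X\subset\mathcal D$ lying in $Q$, labels $y^j\in\mathbb R^X$

1. If $l=L$, return the list of sets given by the knapsack routine of Appendix B.
2. Compute $V$ from Lemma 2.3 with $r'=r_l$ and $r=r_{l+1}$. Set $\mathcal L=\emptyset$.
3. Along coordinate $1+(l\bmod d)$, let $Q^-$ and $Q^+$ be the lower and upper two thirds of $Q$. Divide the middle third into $P$ equal slabs with endpoints $t_0<\dots<t_P$.
4. For each $i\in\{1,\dots,P\}$ and each $(\theta^1,\dots,\theta^m)\in\Theta^m$:
   - set $z^j=y^j-V\theta^j$, $X^-=X_{<t_i}$ and $X^+=X_{\ge t_{i-1}}$;
   - compute $\mathcal L^\pm=\mathrm{Trim}(l+1,Q^\pm,X^\pm,z^1,\dots,z^m)$;
   - add to $\mathcal L$ every union $\mathcal S^-\cup\mathcal S^+$ with $\mathcal S^\pm\in\mathcal L^\pm$.
5. Discard every $\mathcal S\in\mathcal L$ with $E_{r_l}(y^j;X\setminus\mathcal S)>2$ for some $j$.
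6. Group the remaining sets by the vector $(\lfloor E_{r_l}(y^j;X\setminus\mathcal S)/\zeta\rfloor)_{j\le m}$. Return one smallest set from each group.

---

In the following results, $d$, the admissible kernel $k$, $\sigma$ and $\varepsilon\in(0,1]$ are fixed, and we assume that $k^r$ can be evaluated. Correctness is proved in Appendix B and the running time in Appendix C.

**Theorem 2.4.** *Given any $\mathcal D$, $\mathcal U$ and $\eta$, a deterministic algorithm finds, in time $O(|\mathcal U|)+\exp(O((\log n)^{6d+2}))$, a set $\mathcal S$ with*

$$|\mathcal S|\le(1+\varepsilon)\,\mathrm{OPT}(\eta)\qquad\text{and}\qquad\sigma^2_{\mathcal D\setminus\mathcal S}(u)\ge1-\eta-\varepsilon\ \text{ for all }u\in\mathcal U .$$

The same algorithm can use the observed values to decide which points are obsolete. For observations $y$, the quantity $\sigma^2E_\infty(y;A)$ equals $\min_f\sum_{i\in A}(y_i-f(x_i))^2+\sigma^2\|f\|_k^2$, where $\|\cdot\|_k$ is the RKHS norm. Minimising it over sets $A$ of a given size is the trimmed regression problem of [13].

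**Theorem 2.5.** *Given any $\mathcal D$, $y$ and budget $s$, a deterministic algorithm finds, in time $\exp(O((\log n)^{6d+2}))$, a set $\mathcal S$ with*

$$|\mathcal S|\le(1+\varepsilon)s\qquad\text{and}\qquad E_\infty(y;\mathcal D\setminus\mathcal S)\le(1+\varepsilon)\min_{|\mathcal S^\star|\le s}E_\infty(y;\mathcal D\setminus\mathcal S^\star).$$

## 3 Limits of efficient unlearning

We now show that, over the class of admissible kernels, the power of $\log n$ in Theorem 2.4 must grow linearly with $d$. We use ETH in the following equivalent form [11]: for some $c_0>0$, no deterministic algorithm decides 3SAT with $M$ clauses in time $O(2^{c_0M})$.

**Theorem 3.1.** *Let $d\ge11$, $k(x,x')=e^{-\|x-x'\|^2/2}$, $\sigma=1$ and $\mathcal U=\{(0,\dots,0,1)\}$. Fix any $\alpha\ge1$ and $0<c<(d-6)/4$. Under ETH, no deterministic algorithm running in time $\exp(O((\log n)^c))$ can, given $\mathcal D$ and an integer $s$, distinguish between*

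$$\mathrm{OPT}(0.4)\le s\qquad\text{and}\qquad\mathrm{OPT}(0.7)>\alpha s .$$

Since $(d-6)/4>1$, this excludes polynomial time. No efficient algorithm can always reach variance $0.3$ using a constant multiple of the deletions that suffice to reach variance $0.6$. The guarantee of [21], which recovers a $1-\gamma$ fraction of the missing variance with a factor $\log\frac1\gamma$ in deletions, would do so for $\gamma=0.3$. It therefore cannot hold on all RBF datasets for any polynomial-time algorithm.

The proof, given in Appendix D, places all the data near the origin. A large variance at the target requires an RKHS function that nearly vanishes on the retained data and has a substantial derivative towards the target. One family of points restricts the leading Taylor terms of this function in the other coordinates. A second family makes those terms satisfy a system of linear equations. Deleting points then amounts to discarding equations.

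## 4 Conclusions

Under ETH, the worst-case time needed for near-optimal local unlearning with admissible kernels is $\exp((\log n)^{\Theta(d)})$. The algorithm needs no submodularity, diagonal dominance or separation of the data, and it also applies to trimmed regression. It establishes the complexity of the problem and is too slow for practical use. The lower bound concerns the RBF kernel with $d\ge11$ and uses tightly clustered data. Whether a polynomial-time scheme exists for each fixed Matérn kernel remains open.

## References

[1] S. Ament, E. Santorella, D. Eriksson, B. Letham, M. Balandat, E. Bakshy. Robust Gaussian processes via relevance pursuit. *NeurIPS*, 2024.

[2] D. Andrade, A. Takeda. Robust Gaussian process regression with the trimmed marginal likelihood. *UAI*, 2023.

[3] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.

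[4] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 1997.

[5] L. Babai, L. Fortnow, L. Levin, M. Szegedy. Checking computations in polylogarithmic time. *STOC*, 1991.

[6] S. Barthelmé, P.-O. Amblard, N. Tremblay, K. Usevich. Gaussian process regression in the flat limit. arXiv:2201.01074.

[7] H. Cycon, R. Froese, W. Kirsch, B. Simon. *Schrödinger Operators*. Springer, 1987.

[8] A. Das, D. Kempe. Algorithms for subset selection in linear regression. *STOC*, 2008.

[9] C. Fefferman. Fitting a $C^m$-smooth function to data III. *Ann. Math.*, 2009.

[10] D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.

[11] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

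[12] M. Katzfuss. A multi-resolution approximation for massive spatial datasets. *JASA*, 2017.

[13] G. Mateos, G. Giannakis. Robust nonparametric regression via sparsity control with application to load curve data cleansing. arXiv:1104.0455.

[14] A. Moitra, D. Rohatgi. Provably auditing ordinary least squares in low dimensions. arXiv:2205.14284.

[15] D. Moshkovitz, R. Raz. Two-query PCP with subconstant error. *J. ACM*, 2010.

[16] F. Schäfer, T. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. arXiv:1706.02205.

[17] I. Schoenberg. Metric spaces and completely monotone functions. *Ann. Math.*, 1938.

[18] M. Stein. When does the screening effect hold? *Ann. Statist.*, 2011.

[19] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.

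[20] M. Wendl, E. Englesson, A. Krause, C. H. Ek. Forgetting to improve: principled data removal in active learning. arXiv:2611.04054.

[21] J. Ziomek, I. Bogunovic. Efficient local unlearning for Gaussian processes with out-of-distribution data. *NeurIPS Workshop on Bayesian Decision-making and Uncertainty*, 2024.

# A Derivation of the Screening and Coarse-Scale Inequalities

Write $\|a\|_{[r]}^2=a^T(K^r+\sigma^2I)a$ and $\tau=e^{-p}$. Then $p>2$, $n\tau\le\delta\sigma^2$ and $\tau\sqrt n/\sigma\le\delta/16$. For nonempty $A$, Cauchy–Schwarz gives

$$E_r(y;A)=\max\big\{(a^Ty)^2/\|a\|_{[r]}^2:\ a\neq0\text{ supported on }A\big\}.\tag{3}$$

Thus $E_r$ is nondecreasing in $A$, and $\sqrt{E_r}$ is a seminorm in $y$.

We take the chosen coordinate to be the first, denoted $x^{(1)}$. For a function $h$, we write $ha$ for the vector $(h(x_i)a_i)_i$.

**Lemma A.1.** *If $b\ge240\,pr/\delta$, there is $h:\mathbb R^d\to[-1,1]$, equal to $-1$ for $x^{(1)}<t$ and to $1$ for $x^{(1)}\ge t+b$, such that $\|ha\|_{[r]}^2\le(1+\delta)\|a\|_{[r]}^2$ for all $a\in\mathbb R^{\mathcal D}$.*

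*Proof.* Translate so that $t=-b/2$. Put $s=b/(2\sqrt{2p})$ and $\kappa=10r\sqrt p/s$. The assumption on $b$ gives $\kappa\le\delta/8$ and $s^2\ge4pr^2$.

Let $h_0(x)=\operatorname{erf}(x^{(1)}/(s\sqrt2))$. Let $h$ equal $h_0$ inside the slab and take the prescribed values outside it. Since $\operatorname{erfc}(\sqrt p)\le e^{-p}$, we have $|h-h_0|\le\tau$.

Fix $\ell\le r$. Let $\varphi$ be the density of $N(0,\ell^{-2}I)$, and let $\psi$ have unitary Fourier transform $\sqrt\varphi$. Define

$$(Ta)(z)=\sum_ia_i\psi(z-x_i),\qquad \hat a(\omega)=\sum_ia_ie^{-\mathrm i\omega\cdot x_i},\qquad N=\|Ta\|_{L^2}+\tau\|a\|_1 .$$

By Plancherel's theorem, $\|Ta\|_{L^2}^2=\mathbb E_{\omega\sim\varphi}|\hat a(\omega)|^2$. This is the quadratic form of the RBF kernel with lengthscale $\ell$.

We first show that $T$ almost commutes with a slow wave $e_\xi(x)=e^{\mathrm i\xi x^{(1)}}$. Plancherel's theorem and a shift of $\omega$ give

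$$\|T(e_\xi a)-e_\xi Ta\|_{L^2}^2=\mathbb E\big[|\hat a(\omega)|^2(e^W-1)^2\big],\qquad W=-\frac{vZ}2-\frac{v^2}4,$$

where $v=\ell\xi$ and $Z=\ell\omega^{(1)}$ is standard normal. Write $\|\cdot\|_{2p}$ and $\|\cdot\|_{4p}$ for moment norms. Hölder's inequality and $|\hat a|\le\|a\|_1$ bound the square root of this expectation by

$$\|Ta\|_{L^2}^{1-1/p}\,\|a\|_1^{1/p}\,\|e^W-1\|_{2p}\le eN\,\|e^W-1\|_{2p}.$$

We have $|e^W-1|\le|W|(1+e^W)$, together with $\|W\|_{4p}\le|v|\sqrt p+v^2/4$ and $\|e^W\|_{4p}\le e^{pv^2/2}$. Hence

$$\|e^W-1\|_{2p}\le2|v|\sqrt p\,(1+|v|/4)\,e^{pv^2/2}\le3|v|\sqrt p\,e^{pv^2}.$$

Next we pass from waves to $h_0$. Fourier inversion of its derivative gives

$$h_0(x)-h_0(z)=\int_{\mathbb R}\big(e_\xi(x)-e_\xi(z)\big)\frac{e^{-s^2\xi^2/2}}{\mathrm i\pi\xi}\,d\xi .$$

By Minkowski's integral inequality and $p\ell^2\le s^2/4$,

$$\|T(h_0a)-h_0Ta\|_{L^2}\le\frac{3e\ell\sqrt p\,N}{\pi}\int_{\mathbb R}e^{-s^2\xi^2/4}\,d\xi=\frac{6e}{\sqrt\pi}\,\frac{\ell\sqrt p}{s}\,N\le\kappa N .$$

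Also $\|h_0Ta\|_{L^2}\le\|Ta\|_{L^2}$ and $\|T((h-h_0)a)\|_{L^2}\le\tau\|a\|_1$. Therefore $\|T(ha)\|_{L^2}\le(1+\kappa)N$.

Taking the $L^2(\mu)$ norm over $\ell\le r$ gives

$$\sqrt{(ha)^TK^r(ha)}\le(1+\kappa)\big(\sqrt{a^TK^ra}+\tau\|a\|_1\big).$$

Finally, $\|ha\|_2\le\|a\|_2$ and $\|a\|_1\le\sqrt n\,\|a\|_{[r]}/\sigma$, so

$$\|ha\|_{[r]}\le(1+\kappa)\big(\|a\|_{[r]}+\tau\|a\|_1\big)\le\Big(1+\frac\delta8\Big)\Big(1+\frac\delta{16}\Big)\|a\|_{[r]}\le\sqrt{1+\delta}\,\|a\|_{[r]}.\qquad\square$$

*Proof of Lemma 2.2.* For the upper bound, let $a$ be supported on $A$ and put $a^\pm=(a\pm ha)/2$. Then $a=a^-+a^+$, with $a^-$ supported on $A_{<t+b}$ and $a^+$ supported on $A_{\ge t}$. By the parallelogram law and Lemma A.1,

$$\|a^-\|_{[r]}^2+\|a^+\|_{[r]}^2=\tfrac12\big(\|a\|_{[r]}^2+\|ha\|_{[r]}^2\big)\le(1+\delta)\|a\|_{[r]}^2 .$$

Applying (3) to each part and then Cauchy–Schwarz gives

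$$(a^Ty)^2\le(1+\delta)\|a\|_{[r]}^2\,\big[E_r(y;A_{<t+b})+E_r(y;A_{\ge t})\big].$$

Maximising over $a$ proves the upper bound.

For the lower bound, restrict $A$ to $A'=A_{<t}\cup A_{\ge t+b}$, which can only decrease the energy. Entries of $K^r$ between the two parts are at most $e^{-b^2/(2r^2)}\le\tau$, so they form a matrix of operator norm at most $n\tau\le\delta\sigma^2$. Hence $K^r_{A'}+\sigma^2I$ is at most $1+\delta$ times its block-diagonal part, in the semidefinite order. Inverting proves the claim. $\square$

*Proof of Lemma 2.3.* Let $J=\lceil4dB^2+p\rceil$. For $\ell>r$ and $x,x'$ in the box, the number $w=\|x-x'\|^2/(2\ell^2)$ is at most $dB^2/2$. The first $J$ Taylor terms of $e^{-w}$ therefore have error at most $w^J/J!\le(e/8)^J\le\tau$.

Integrating over $\ell\in(r,r']$ shows that $k^{r'}-k^r$ is within $\tau$ of a symmetric polynomial of degree less than $2J$ in $x$. The matrix of this polynomial has rank at most $(2J)^d=q$. By Weyl's inequality, all eigenvalues of $K^{r'}_X-K^r_X$ after the first $q$ are at most $n\tau\le\delta\sigma^2$. Thus $G=K^r_X+VV^T+\sigma^2I$ satisfies

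$$G\preceq K^{r'}_X+\sigma^2I\preceq(1+\delta)G .$$

By the Woodbury identity, the minimum in (2) equals $y_A^T(G_A)^{-1}y_A$. Restricting the last display to $A$ and inverting gives (2). $\square$

# B Proofs of Theorems 2.4 and 2.5

Fix the number $m$ of label vectors. Let $L$ be the least positive integer with $3C_0(2/3)^{\beta L/d}\le\varepsilon\sigma^2/(40Ln)$. Set

$$\delta=\frac{\varepsilon}{40L},\qquad\zeta=\frac{\varepsilon}{2\cdot4^L},\qquad P=\Big\lceil\frac{2m+2}\delta\Big\rceil,\qquad B=\frac{720Pp}\delta .$$

Let $R_l=2(2/3)^{\lfloor l/d\rfloor}$, $r_0=\infty$ and $r_{l+1}=R_l/B$. With $q$ as in Lemma 2.3, let

$$\Theta=(\Delta\mathbb Z)^q\cap[-2,2]^q,\qquad\Delta^2=\frac{\zeta}{q(1+n/\sigma^2)} .$$

The initial call has $l=0$, $Q=[-1,1]^d$ and $X=\mathcal D$. At depth $l$, all sides of the box are at most $R_l=Br_{l+1}$, so Lemma 2.3 applies. The side being cut has length exactly $R_l$. Each slab thus has width $R_l/(3P)=240\,pr_{l+1}/\delta$, so Lemma 2.2 applies with $r=r_{l+1}$.

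**The knapsack routine.** Evaluating the Hölder condition at distance $r\le1$ gives $(1-e^{-1/2})\,\mu((0,r])\le C_0r^\beta$. Since $r_L\le(2/3)^{L/d}$, the choice of $L$ implies $\|K^{r_L}\|\le n\,\mu((0,r_L])\le\delta\sigma^2$. Consequently

$$E_{r_L}(y;A)\le\sum_{i\in A}y_i^2/\sigma^2\le(1+\delta)E_{r_L}(y;A).\tag{4}$$

Round each weight $(y_i^j)^2/\sigma^2$ up to a multiple of $\zeta/n$. For each attainable vector of rounded totals in $[0,2]^m$, the routine returns a smallest $\mathcal S\subset X$ whose complement has those totals. Dynamic programming over the points does this in time polynomial in $(n/\zeta)^m$.

**Lemma B.1** (A good cut). *Consider a call at depth $l<L$, and put $r=r_{l+1}$. Let $\mathcal S^\star\subset X$, $A=X\setminus\mathcal S^\star$, and let $z^1,\dots,z^m$ be any labels. Some cut $i$ satisfies*

$$|\mathcal S^\star\cap X^-|+|\mathcal S^\star\cap X^+|\le(1+\delta)|\mathcal S^\star|,$$

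$$E_r(z^j;A\cap X^-)+E_r(z^j;A\cap X^+)\le(1+2\delta)E_r(z^j;A)\quad\text{for all }j .$$

*Proof.* The slabs are disjoint, so at most $1/\delta$ cuts violate the first inequality.

Fix $j$, and write $E=E_r(z^j;A)$, $F_i=E_r(z^j;A_{<t_i})$ and $G_i=E_r(z^j;A_{\ge t_i})$. The lower bound in (1) gives $F_{i-1}+G_i\le(1+\delta)E$. Hence

$$F_i+G_{i-1}\le(1+\delta)E+(F_i-F_{i-1})+(G_{i-1}-G_i).$$

The two differences are nonnegative, and their total over all $i$ is at most $2E$. So at most $2/\delta$ cuts violate the inequality for this $j$. Altogether at most $(2m+1)/\delta<P$ cuts fail. $\square$

**Proposition B.2.** *Let $\mathcal S^\star\subset\mathcal D$ satisfy $E_\infty(y^j;\mathcal D\setminus\mathcal S^\star)\le1$ for all $j$. The initial call returns a list containing a set $\mathcal S$ with*

$$|\mathcal S|\le(1+\varepsilon)|\mathcal S^\star|,\qquad E_\infty(y^j;\mathcal D\setminus\mathcal S)\le E_\infty(y^j;\mathcal D\setminus\mathcal S^\star)+\varepsilon\quad\text{for all }j .$$

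*Proof.* Put $\lambda=(1+\delta)^4$ and $\Phi_h(E)=\lambda^{h+1}(E+4^h\zeta)$. We prove the following claim by induction on $h=L-l$.

> For any call at depth $l$ and any $\mathcal S^\star\subset X$, write $E^j=E_{r_l}(y^j;X\setminus\mathcal S^\star)$. If $\Phi_h(E^j)\le2$ for all $j$, the output contains a set $\mathcal S$ with $|\mathcal S|\le(1+\delta)^h|\mathcal S^\star|$ and $E_{r_l}(y^j;X\setminus\mathcal S)\le\Phi_h(E^j)$ for all $j$.

For $h=0$, (4) shows that the rounded totals of $X\setminus\mathcal S^\star$ are at most $(1+\delta)E^j+\zeta\le\Phi_0(E^j)\le2$. The routine returns a set that is no larger and has the same totals. By (4), these totals bound its energies.

Now let $h\ge1$, $r=r_{l+1}$ and $A=X\setminus\mathcal S^\star$. For each $j$, the minimiser in (2) has squared norm at most $(1+\delta)E^j\le2$. The objective is quadratic in $\theta$, and the matrix of its quadratic part is at most $(1+n/\sigma^2)I$. Rounding the minimiser towards zero therefore gives $\theta^j\in\Theta$ such that $z^j=y^j-V\theta^j$ satisfies

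$$\|\theta^j\|^2+E_r(z^j;A)\le(1+\delta)E^j+\zeta .$$

Take the cut from Lemma B.1 and write $E^j_\pm=E_r(z^j;A\cap X^\pm)$. Then

$$\|\theta^j\|^2+E^j_-+E^j_+\le(1+\delta)^3(E^j+\zeta).\tag{5}$$

In particular, $\Phi_{h-1}(E^j_\pm)\le\Phi_h(E^j)\le2$. The induction hypothesis applies to $\mathcal S^\star\cap X^\pm$ and supplies sets $\mathcal S^\pm\in\mathcal L^\pm$. By Lemma B.1, their union $\mathcal S$ has size at most $(1+\delta)^h|\mathcal S^\star|$.

To bound its energies, apply the first inequality in (2), the upper bound in (1), monotonicity in the retained set, and then (5):

$$\begin{aligned}E_{r_l}(y^j;X\setminus\mathcal S)&\le\|\theta^j\|^2+(1+\delta)\big[E_r(z^j;X^-\setminus\mathcal S^-)+E_r(z^j;X^+\setminus\mathcal S^+)\big]\\&\le(1+\delta)\lambda^h\big[\|\theta^j\|^2+E^j_-+E^j_++2\cdot4^{h-1}\zeta\big]\\&\le\lambda^{h+1}\big(E^j+\zeta+2\cdot4^{h-1}\zeta\big)\\&\le\Phi_h(E^j)-\zeta .\end{aligned}$$

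So $\mathcal S$ survives line 5. Line 6 retains a set that is no larger and whose energies exceed those of $\mathcal S$ by at most $\zeta$. This proves the claim.

At the root, $\lambda^{L+1}\le e^{8\delta L}=e^{\varepsilon/5}\le1+\varepsilon/4$. For $E\le1$ this gives $\Phi_L(E)\le(1+\varepsilon/4)(E+\varepsilon/2)\le E+\varepsilon\le2$. Also $(1+\delta)^L\le1+\varepsilon$. $\square$

*Proof of Theorem 2.4.* If $y$ lists the values of an RKHS function $f$, then (3) gives $E_\infty(y;A)\le\|f\|_k^2$. Apply this to $k(u,\cdot)-k(u',\cdot)$. Since $\sqrt{E_\infty}$ is a seminorm and $E_\infty(\boldsymbol k_u;A)\le1$, we obtain, for every $A$,

$$|\sigma_A^2(u)-\sigma_A^2(u')|\le2\|k(u,\cdot)-k(u',\cdot)\|_k\le2\sqrt{2C_0\|u-u'\|^\beta}.$$

Partition the domain into a constant number of cubes on which this bound is at most $\varepsilon/2$. From each cube that meets $\mathcal U$, choose one target $u_j\in\mathcal U$.

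Run Algorithm 1 with accuracy $\varepsilon/2$ and labels $y^j=\boldsymbol k_{u_j}$. Output a smallest listed set whose energies are all at most $\eta+\varepsilon/2$. Proposition B.2, applied to an optimal deletion set, shows that such a set exists and has size at most $(1+\varepsilon)\mathrm{OPT}(\eta)$. The last display extends its variance guarantee to all of $\mathcal U$, at a further cost of $\varepsilon/2$. $\square$

*Proof of Theorem 2.5.* Let $E^\star$ be the optimum. It is zero exactly when $y$ has at most $s$ nonzero entries, and in that case we delete them.

Otherwise, let $y_i$ be a retained entry of largest magnitude in an optimal solution. Then $y_i^2/(n+\sigma^2)\le E^\star\le ny_i^2/\sigma^2$. We can therefore list $O(n\log n)$ positive numbers, one of which, $\bar E$, lies in $[E^\star,2E^\star]$.

For each of these numbers, run Algorithm 1 with accuracy $\varepsilon/2$ on $y$ divided by its square root. Among all listed sets of size at most $(1+\varepsilon)s$, return the one with least $E_\infty(y;\mathcal D\setminus\mathcal S)$. By Proposition B.2, this energy is at most $E^\star+\varepsilon\bar E/2\le(1+\varepsilon)E^\star$. $\square$

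# C Runtime complexity of Algorithm 1

In both applications $m$ is a constant. Each of $L$, $1/\delta$, $p$, $P$ and $\log(1/\zeta)$ is $O(\log n)$. Hence

$$B=O((\log n)^3),\qquad q=O((\log n)^{6d}),\qquad\log|\Theta|=O((\log n)^{6d+1}).$$

Each call makes at most $2P|\Theta|^m$ recursive calls, and the depth is $L$. The total number of calls is therefore $\exp(O((\log n)^{6d+2}))$. Every returned list has size $n^{O(1)}$, so forming unions, evaluating energies and computing $V$ add only a polynomial factor.

This count treats real arithmetic, evaluation of $k^r$ and eigendecomposition as polynomial-time operations. Inverse-polynomial accuracy in the last two suffices. An operator-norm error $O(\delta\sigma^2)$ in $K^r$ or $VV^T$ changes the energies by a factor $1+O(\delta)$, which is absorbed by reducing $\delta$ by a constant factor.

# D Proof of Theorem 3.1

This appendix uses its own notation. Constants may depend on $d$ and $\alpha$, and the 3SAT formula is assumed sufficiently large.

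## D.1 From formulas to linear equations

We use the following theorem of Moshkovitz and Raz [15]. For each constant $\epsilon_0>0$, a formula with $M$ clauses reduces in polynomial time to a Label Cover instance of size $M^{1+o(1)}$, with alphabets of size at most a constant $\Sigma$. The instance is a bipartite graph with a map $\pi_{xx'}$ from left labels to right labels on each edge $(x,x')$. A labelling satisfies the edge if this map sends the label of $x$ to that of $x'$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, no labelling satisfies more than an $\epsilon_0$ fraction.

The next lemma is the reduction of [4], with its tolerance to errors made explicit.

**Lemma D.1.** *A formula with $M$ clauses reduces in polynomial time to a system of at most $N=M^{1+o(1)}$ equations in at most $N$ unknowns, together with an integer $t\le N$. Each equation is marked hard or soft and has the form*

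$$a_1v_{b_1}+a_2v_{b_2}+v_{b_3}=a_0,\qquad a_0,a_1,a_2\in\{0,\pm1\}.\tag{6}$$

1. *If the formula is satisfiable, some $\{0,1\}$ assignment satisfies all hard equations and all but at most $t$ soft ones.*
2. *If a real assignment satisfies, to within $1/N$, all hard equations and all but at most $2\alpha t$ soft ones, then the formula is satisfiable.*

*Proof.* Take $\epsilon_0<1/(4\alpha^2)$. Introduce an unknown $v_{x,i}$ for each vertex $x$ and label $i$. The hard equations are

$$\sum_jv_{x',j}=1\quad\text{for each right vertex }x',\qquad\sum_{i:\,\pi_{xx'}(i)=j}v_{x,i}=v_{x',j}\quad\text{for each edge and right label }j .$$

Break them into the form (6) using unknowns for partial sums. The soft equations are $v_{x,i}=0$, repeated $\deg(x)$ times, for all vertices on both sides. Let $t$ be twice the number of edges, and let $N\ge M$ bound the size of the system. The indicators of a satisfying labelling prove part 1.

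For part 2, the unbroken hard equations hold to within $O(1/N)$. Let $\Lambda_x=\{i:|v_{x,i}|>1/N\}$. On each edge, some $j$ has $|v_{x',j}|\ge1/(2\Sigma)$, and then some $i$ with $\pi_{xx'}(i)=j$ has $|v_{x,i}|\ge1/(4\Sigma^2)$. So $\Lambda_x\times\Lambda_{x'}$ contains a satisfying pair.

The bound on violated soft equations says that $|\Lambda_x|+|\Lambda_{x'}|$ averages at most $4\alpha$ over the edges. Choose labels independently and uniformly from these lists. Each edge is satisfied with probability at least $4/(|\Lambda_x|+|\Lambda_{x'}|)^2$. By Jensen's inequality, the expected satisfied fraction is at least $1/(4\alpha^2)>\epsilon_0$. $\square$

## D.2 From linear equations to polynomials

Let $r=\lfloor(d-5)/2\rfloor\ge3$. We work in dimension $2r+5$, setting a spare coordinate to zero if necessary. Put $H=\lceil N^{1/r}\rceil$ and $m=rH+1$. Index the unknowns, and separately the equations, by distinct points of the grid $\{0,1/H,\dots,1\}^r$.

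Consider monomials $\xi^\nu$ in $\xi=(x_0,z_1,z_2,z_3,X,X')\in\mathbb R^{2r+4}$, where $X,X'\in\mathbb R^r$. Call the exponent $\nu$ *good* if $|\nu|=m$ and, for all $i\le r$,

$$\nu(z_1)+\nu(z_2)+\nu(z_3)=1,\qquad\nu(X_i)\le H\big(\nu(z_1)+\nu(z_2)\big),\qquad\nu(X_i')\le H\nu(z_3).\tag{7}$$

A *good polynomial* is a linear combination of good monomials. At $x_0=1$, the good polynomials are exactly

$$P=z_1p_1(X)+z_2p_2(X)+z_3p_3(X'),$$

where each $p_i$ has degree at most $H$ in each variable.

A *test* is a point $\xi$ together with a desired value $y$ for $P(\xi)$. For the equation (6) with index $\gamma$, create three tests, all with $x_0=1$ and $X=\gamma$:

| $(z_1,z_2,z_3)$ | $X'$ | $y$ | Type |
|---|---|---|---|
| $(-1,0,1)$ | $b_1$ | $0$ | hard |
| $(0,-1,1)$ | $b_2$ | $0$ | hard |
| $(a_1,a_2,1)$ | $b_3$ | $a_0$ | that of the equation |

If $P$ passes all three to within $1/(3N)$, then the assignment $v_b=p_3(b)$ satisfies the equation to within $1/N$.

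Conversely, given a $\{0,1\}$ assignment, interpolate $p_3(b)=v_b$, $p_1(\gamma)=v_{b_1}$ and $p_2(\gamma)=v_{b_2}$, using zero at unused grid points. The resulting $P$ passes the first two tests exactly, and passes the third exactly whenever the equation holds.

We write $A\lesssim B$ for $A\le e^{O(H\log H)}B$, and use the following fact.

**Interpolation bound.** Suppose a polynomial in a constant number of variables has degree at most $T=O(H)$ in each variable, and is bounded by $1$ on the product grid with coordinates in $\{0,1/T,\dots,1\}$. Then its coefficient vector has $\ell_1$ norm $\lesssim1$. Indeed, each univariate Lagrange basis polynomial is a product of $T$ linear factors, each with coefficient norm at most $2T$.

## D.3 The dataset

Let $\rho=16^{-\lceil H\log^2H\rceil}$. Any quantity that is $\lesssim\rho^{1/4}$ is $o(1/N)$.

Write (7) as $2r+2$ inequalities $\lambda\cdot\nu\ge\lambda_0$, where $\lambda$ has integer entries in $[-1,H]$ and $\lambda_0\in\{0,\pm1\}$. Add the trivial inequality $0\cdot\nu\ge0$. To each inequality associate the *filter*

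$$\omega=(2,\dots,2)+\lambda,\qquad\tau=2m+\lambda_0 .$$

All entries of $\omega$ are positive integers. A good $\nu$ satisfies $\omega\cdot\nu\ge\tau$ for every filter. Any other $\nu$ of degree $m$ satisfies $\omega\cdot\nu\le\tau-1$ for some filter.

Write points of the domain as $(\xi,w)$, so that the target is $u=(0,1)$. The dataset consists of the following groups of repeated points.

- For each filter $(\omega,\tau)$ and each $v\in\{0,\frac1{2m},\dots,1\}^{2r+4}$, take $\rho^{-(2\tau-1)}$ copies of $((\rho^{\omega_i}v_i)_i,\,0)$.
- For each test $(\xi,y)$, take copies of $(\rho\xi,\ \rho^{m+1/4}y)$. Use $\rho^{-(2m+1)}$ copies for a soft test and $\rho^{-(2m+2)}$ for a hard test.

The budget is $s=t\rho^{-(2m+1)}$. There are $H^{O(1)}$ groups, and all points tend to the origin as $H$ grows. The coordinates are rationals with $O(H^2\log^2H)$ bits, and

$$\log n=O(H^2\log^2H)=M^{2/r+o(1)}.\tag{8}$$

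The RKHS of the RBF kernel consists of the following functions with finite norm [19]:

$$f(x)=e^{-\|x\|^2/2}g(x),\qquad g(\xi,w)=\sum_{\nu,j}g_{\nu,j}\,\xi^\nu w^j,\qquad\|f\|_k^2=\sum_{\nu,j}\nu!\,j!\,g_{\nu,j}^2 .$$

Write $k_x=k(x,\cdot)$. The Woodbury identity gives $\sigma_A^2(u)=\langle k_u,(I+\sum_{i\in A}k_{x_i}\otimes k_{x_i})^{-1}k_u\rangle$, or equivalently

$$\sigma_A^2(u)=\max_{f\ne0}\frac{f(u)^2}{\|f\|_k^2+\sum_{i\in A}f(x_i)^2}.\tag{9}$$

## D.4 A satisfiable formula gives $\mathrm{OPT}(0.4)\le s$

Take the good polynomial $P$ obtained from part 1 of Lemma D.1. Delete the groups of the at most $t$ soft tests that it fails. In (9), use

$$g(\xi,w)=e^w-1-\rho^{1/4}P(\xi).$$

The interpolation bound and $m!\lesssim1$ give $\|f\|_k^2=e-1+o(1)$. Also $f(u)=e^{-1/2}(e-1)$.

At a filter point, every good monomial has magnitude at most $\rho^\tau$, so $|g|\lesssim\rho^\tau$. Its group contributes $\lesssim\rho$ to the denominator of (9).

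At a retained test point, homogeneity gives $\rho^{1/4}P(\rho\xi)=\rho^{m+1/4}y=w$. Thus $|g|=|e^w-1-w|\le\rho^{2m}$, and its group contributes at most $\rho^{2m-2}$.

The total contribution of the retained data is $o(1)$. The variance at $u$ is therefore at least $1-1/e-o(1)>0.6$.

## D.5 If $\mathrm{OPT}(0.7)\le\alpha s$, the formula is satisfiable

Suppose that at most $\alpha s$ deletions leave variance at least $0.3$. By (9), there is an $f$ with denominator $1$ and $f(u)\ge\sqrt{0.3}$. In particular, all coefficients satisfy $|g_{\nu,j}|\le1$.

Call a group *intact* if at least half of it remains. Filter groups and hard groups have at least $\rho^{-(2m+2)}\ge2\alpha s$ points, so they are all intact. At most $2\alpha t$ soft groups are not intact. At the location of an intact group of original size $n_0$, we have $f^2\le2/n_0$, and hence $|g|\le2n_0^{-1/2}$.

**The filters suppress unwanted monomials.** Fix a filter $(\omega,\tau)$. At each of its points, $|g|\le2\rho^{\tau-1/2}$. The terms with $\omega\cdot\nu\ge\tau$ contribute at most

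$$\sum_{i\ge\tau}(i+1)^{2r+4}\rho^i\lesssim\rho^\tau .$$

The remaining terms form a polynomial in $v$ of degree at most $\tau-1\le2m$, with coefficients $g_{\nu,0}\rho^{\omega\cdot\nu}$. The interpolation bound gives

$$|g_{\nu,0}|\lesssim\rho^{\tau-\omega\cdot\nu-1/2}\qquad\text{whenever }\omega\cdot\nu<\tau .$$

For $|\nu|<m$, use the trivial filter and $2(m-|\nu|)-\frac12\ge m-|\nu|+\frac12$. For $\nu$ of degree $m$ that is not good, use a filter that it violates. In both cases,

$$|g_{\nu,0}|\,\rho^{|\nu|}\lesssim\rho^{m+1/2}.\tag{10}$$

**The derivative towards the target is large.** We have $\sum_jg_{0,j}=g(u)\ge\sqrt{0.3e}>0.9$. By Cauchy–Schwarz,

$$\sum_{j\ge2}g_{0,j}\le\Big(\sum_{j\ge2}\frac1{j!}\Big)^{1/2}=\sqrt{e-2}<0.85 .$$

Since $g_{0,0}=o(1)$ by (10), it follows that $g_{0,1}\ge0.04$.

**The good terms pass the tests.** Let $\tilde P=\sum_{\nu\text{ good}}g_{\nu,0}\xi^\nu$, and expand $g$ at the location of a test $(\xi,y)$. Apart from the term $g_{0,1}w$, the good terms, and those covered by (10), every term has $|\nu|+mj\ge m+1$ and magnitude at most $\rho^{|\nu|+mj}$. The magnitudes of these terms sum to $\lesssim\rho^{m+1}$. Hence

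$$\big|g(\rho\xi,\rho^{m+1/4}y)-g_{0,1}\rho^{m+1/4}y-\rho^m\tilde P(\xi)\big|\lesssim\rho^{m+1/2}.$$

If the group of this test is intact, then also $|g|\le2\rho^{m+1/2}$ there. The good polynomial $P=-\tilde P/(g_{0,1}\rho^{1/4})$ therefore satisfies $|P(\xi)-y|\lesssim\rho^{1/4}$, so its error is below $1/(3N)$.

Thus $P$ passes, to within $1/(3N)$, all hard tests and all but at most $2\alpha t$ soft tests. By Section D.2 and part 2 of Lemma D.1, the formula is satisfiable.

## D.6 Running time of the reduction

By (8), the dataset can be written down in time $\exp(M^{2/r+o(1)})$. An algorithm as in Theorem 3.1 would then decide the formula in further time $\exp(M^{2c/r+o(1)})$. Since $r\ge3$ and $c<(d-6)/4\le r/2$, both times are $2^{o(M)}$. This contradicts ETH. $\square$
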